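# A short proof of the asymptotic optimality of random replication at a fixed storage fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file is split into $V$ fragments, and $R$ replicas of each fragment are placed independently and uniformly on $B$ servers with i.i.d. exponential download times. Jinan, Badita, Sarvepalli and Parag stated that this scheme almost surely maximizes the normalized number of useful servers as $V\to\infty$ with $R/B$ fixed. We give a short, self-contained proof. When $B\to\infty$, one union bound handles all download orders at once, and hence every work-conserving scheduling policy. When $B$ is bounded, the law of large numbers gives the result for an explicit nonadaptive policy. We also show that the choice of policy matters for fixed $B\ge R\ge2$, and that the exact ensemble formula used in the original argument does not hold in general.

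## I. Introduction

A file stored redundantly on several servers can be read from all of them in parallel. With replication, part of this gain is lost during the download, because a server falls idle once all its fragments have been received. Maximum distance separable (MDS) codes reduce this loss at the cost of encoding and decoding. It is therefore natural to ask whether replication can keep almost all servers busy for almost all of the download.

Jinan, Badita, Sarvepalli and Parag [1] studied this question when each server holds a fraction $\alpha$ of the file. Their main asymptotic result [1, Theorem 20 and Corollary 22] concerns uniformly random placement. It says that, almost surely, each server's share tends to $\alpha$ and the average fraction of useful servers tends to one. This is the theorem we prove.

The difficulty is that the order of downloads depends on the placement. We avoid analyzing this order by the following observation. *No useless server holds a missing fragment, whereas under random placement every large set of servers holds some member of every large set of fragments.*

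### A. Related work

The notion of a useful server comes from Badita, Parag and Chamberland [4]. The closest work to ours is [1], which also has a conference version [2] and a journal version [3]. The conference version states its result for a growing number of servers. Our statement numbers and comments refer to the preprint [1], and we have not examined the proofs in [2], [3].

The argument in [1] combines a martingale estimate for the storage, an exact formula for the ensemble mean of the number of useful servers, and an upper bound over replication schemes. The formula is derived by treating the downloaded set as independent of the placement. This independence fails, and so does the formula (Appendix A). We therefore prove the optimality theorem without it.

Our tools are standard. Excluding large empty rectangles by a union bound is the usual existence argument for dispersers [6] and for bipartite graphs without large bi-holes [7]. Upfal and Wigderson [5] used the expansion of randomly placed copies to simulate shared memory. Our policy for bounded $B$ serves a server's own share before helping others, as in work stealing [8]. The contribution here is to apply these ideas to the number of useful servers.

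### B. Main contributions

The following hold for fixed $\alpha=R/B\in(0,1]$ and i.i.d. exponential download times.

1. When $B\to\infty$, we prove almost sure asymptotic optimality for every work-conserving policy, with an explicit error bound. The proof is one union bound and one integral.
2. For any sequence of values of $B$, we prove almost sure asymptotic optimality for one nonadaptive policy. For fixed $B\ge R\ge2$, we show that this does not extend to all policies.
3. When $B\to\infty$, we deduce that the ensemble mean of the download time is itself asymptotically optimal.

The simplification is that for growing $B$ the download process plays no role. No martingale or exact ensemble average is needed, and the only upper bound we use is that at most $B$ servers are useful.

### C. Organization

Sections II and III give the model and the objective. Sections IV and V contain the entire proof of the main theorem. Section VI treats download times, Section VII concludes, and the appendices give two counterexamples.

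*Notation.* We write $[n]=\{1,\dots,n\}$, and $|A|$ for the size of a set $A$.

## II. System model

We use the model of [1], with $B$ servers, $V$ fragments and $R\le B$ replicas of each fragment. Put $\alpha\triangleq R/B$ and $K\triangleq\alpha V$.

### A. Storage model

**Definition 1 (Random replication).** Replica $r\in[R]$ of fragment $v\in[V]$ is stored on server $\Theta_{v,r}$, where the $\Theta_{v,r}$ are independent and uniform on $[B]$.

Let $\Phi_v$ be the set of servers holding fragment $v$, and let $S_b$ be the set of fragments on server $b$. The normalized storage of server $b$ is
$$\alpha_b\triangleq\frac1V\,\bigl|\{(v,r):\Theta_{v,r}=b\}\bigr| .$$

### B. Download sequence and scheduling

Once a set $I\subseteq[V]$ has been downloaded, server $b$ is *useful* if $S_b\not\subseteq I$, and *useless* otherwise. Let $N(I)$ be the number of useful servers.

A *work-conserving policy* $\Psi$ schedules at each useful server one of its missing fragments. The choice may depend on the placement and on past downloads. The policy is *nonadaptive* if each server follows an order fixed before the download, skipping fragments already received. We write $v_1,\dots,v_V$ for the fragments in order of arrival, and $I_\ell\triangleq\{v_1,\dots,v_\ell\}$.

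**Definition 2 (First-replica policy).** Server $\Theta_{v,1}$ *owns* fragment $v$. Under the nonadaptive policy $\Psi^\circ$, each server serves the fragments it owns and then its other fragments, each group in order of index.

### C. Fragment download time model

Download times are i.i.d. exponential with rate $\mu$, independent of $\Theta$. By memorylessness, we may equivalently give each server an independent Poisson clock of rate $\mu$. At a tick of its clock, a useful server delivers its scheduled fragment and a useless server does nothing. The servers at which successive ticks occur are i.i.d. uniform on $[B]$.

## III. Problem formulation

Up to a factor $B$, the objective to be maximized in [1, Problem 1] is
$$\eta(\Theta,\Psi)\triangleq\mathbb E\bigl[\bar N\mid\Theta\bigr],\qquad\text{where}\quad \bar N\triangleq\frac1{BV}\sum_{\ell=0}^{V-1}N(I_\ell).$$
Since $N\le B$, every storage scheme and policy has $\eta\le1$. A sequence of schemes and policies with $\eta\to1$ is therefore *asymptotically optimal*. As in [1, Definition 19], the random scheme must meet the memory constraint in the limit, meaning that $\alpha_b\to\alpha$ almost surely for each server $b$.

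In all limits, $V\to\infty$, the fraction $\alpha$ is fixed, and $B=B(V)$ is any sequence for which $R=\alpha B$ is a positive integer. The placements for different $V$ may have any joint distribution.

## IV. Performance bounds

**Lemma 3.** *With probability at least $1-(2/e)^{B+V}$, the random placement satisfies*
$$\bigl(B-N(I)\bigr)\bigl(V-|I|\bigr)\le\frac{B+V}{\alpha}\qquad\text{for all }I\subseteq[V].\tag{1}$$

*Proof.* Fix $A\subseteq[B]$ and $W\subseteq[V]$. The probability that no server in $A$ holds a fragment in $W$ is
$$\Bigl(1-\frac{|A|}{B}\Bigr)^{R|W|}\le e^{-\alpha|A||W|}.$$
There are $2^{B+V}$ pairs $(A,W)$. Hence this happens for some pair with $\alpha|A||W|>B+V$ with probability at most $(2/e)^{B+V}$. Outside that event, take $W=[V]\setminus I$ and let $A$ be the set of useless servers to obtain (1). ∎

**Corollary 4.** *Suppose that (1) holds and that $\delta\triangleq\frac1R+\frac1K\le1$. Then every download order satisfies*
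$$1-\bar N\le\delta\ln(e/\delta).\tag{2}$$

*Proof.* The right side of (1) equals $\delta BV$. When $j$ fragments are missing, the fraction of useless servers is therefore at most $\min\{1,\delta V/j\}$. This bound is nonincreasing in $j$, so
$$1-\bar N\le\frac1V\sum_{j=1}^V\min\Bigl\{1,\frac{\delta V}{j}\Bigr\}\le\int_0^1\min\Bigl\{1,\frac\delta x\Bigr\}\,dx=\delta\ln(e/\delta).\qquad∎$$

## V. Randomized storage ensemble

We use the strong law of large numbers in the following form. If $Z_V$ is binomial with mean $m_V\le V$ for each $V$, then
$$(Z_V-m_V)/V\to0\quad\text{almost surely.}\tag{3}$$
This is Cantelli's classical argument. The fourth central moment of $Z_V$ is at most $m_V+3m_V^2$, so $\sum_V\bigl((Z_V-m_V)/V\bigr)^4$ has finite expectation and its terms tend to zero almost surely.

**Theorem 5 (Main theorem).** *Fix $\alpha=R/B\in(0,1]$ and let $V\to\infty$. Random replication almost surely has the following properties.*

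*(a) For each server $b$, we have $\alpha_b\to\alpha$.*

*(b) If $B\to\infty$, the minimum of $\bar N$ over all download orders tends to $1$. In particular, $\eta(\Theta,\Psi)\to1$ uniformly over all work-conserving policies $\Psi$.*

*(c) With no assumption on the sequence $B(V)$, we have $\eta(\Theta,\Psi^\circ)\to1$.*

*Thus random replication is almost surely asymptotically optimal, with the policy $\Psi^\circ$ in general and with every work-conserving policy when $B\to\infty$.*

*Proof.* (a) The variable $V\alpha_b$ is binomial with mean $\alpha V$, so (3) applies.

(b) Since $\sum_V(2/e)^V<\infty$, Lemma 3 and the Borel–Cantelli lemma show that, almost surely, (1) holds for all large $V$. If $B\to\infty$, then $\delta\to0$ and (2) gives the claim.

(c) First consider the values of $V$ for which $B(V)$ equals a given constant, assuming there are infinitely many. Let $n_b$ be the number of fragments owned by server $b$. By (3), almost surely $n_b/V\to1/B$ for all $b\in[B]$. Fix such a sequence of placements, and let $L=\lfloor(1-\varepsilon)V\rfloor$ for some $\varepsilon\in(0,1)$.

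By the weak law of large numbers, with probability tending to one each server $b$ receives fewer than $n_b$ of the first $L$ ticks. The owned sets are disjoint. Hence on this event each of these ticks delivers a fragment owned by the ticking server, and every server still owns a missing fragment afterwards. So $N(I_\ell)=B$ for all $\ell\le L$, and $\bar N\ge1-\varepsilon$. As $\varepsilon$ was arbitrary, $\eta(\Theta,\Psi^\circ)\to1$ along these values of $V$.

Almost surely, this conclusion holds for all of the countably many constants, and (1) holds for all large $V$. Every subsequence of $B(V)$ has a further subsequence that is constant or tends to infinity. Along the latter kind, (2) gives $\eta(\Theta,\Psi^\circ)\to1$. The whole sequence therefore converges to $1$. ∎

*Remark 1.* By bounded convergence, the ensemble mean $\frac1{BV}\sum_\ell\mathbb E[N(I_\ell)]$ also tends to $1$ in cases (b) and (c). This is the limit that [1] draws from its exact formula.

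*Remark 2.* The discussion in [1, Section VII] asserts optimality for every work-conserving policy. Theorem 5 covers all cases in which this is true. When $R=1$, the sets $S_b$ are disjoint and $\eta$ does not depend on the policy, so (c) applies to every policy. The subsequence argument then gives the assertion whenever $R$ takes no value greater than one infinitely often. In every other case it fails, by Proposition 8 in Appendix B.

## VI. Comparison with MDS codes

This section is not needed for Theorem 5. Let $D_V$ be the time at which the file can be reconstructed. The clocks of Section II make the coupling behind [1, Theorem 25] explicit, and remove the induction from its proof.

**Proposition 6.** *Let $K$ be an integer. Among $(VR,V)$ codes stored with $K$ coded fragments on each server, an MDS code with a work-conserving policy minimizes $\mathbb E[D_V]$.*

*Proof.* Run all schemes with the same clocks. Let $P_b(t)$ count the ticks of server $b$ up to time $t$, and put $C(t)=\sum_b\min\{P_b(t),K\}$. Any scheme has at most $C(t)$ coded fragments at time $t$, and needs at least $V$ to decode. The MDS scheme has exactly $C(t)$ until it finishes, and any $V$ suffice. It therefore finishes no later on every sample path. ∎

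Since at most $B$ servers work at once, every scheme has $\mathbb E[D_V]\ge V/(B\mu)$, including the MDS scheme. Random replication approaches this value.

**Corollary 7.** *Fix $\alpha\in(0,1]$ and let $B,V\to\infty$. Uniformly over work-conserving policies, the mean download time of random replication, averaged over the placement, is $(1+o(1))\,V/(B\mu)$.*

*Proof.* We have $\mu\,\mathbb E[D_V]=\sum_\ell\mathbb E[1/N(I_\ell)]$ and $N(I_\ell)\ge|\Phi_{v_{\ell+1}}|$. Each fragment appears exactly once as $v_{\ell+1}$. The Cauchy–Schwarz inequality and the bound $x^2\le x$ on $[0,1]$ therefore give
$$\frac{B\mu}{V}\mathbb E[D_V]-1=\mathbb E\Biggl[\frac1V\sum_{\ell=0}^{V-1}\Bigl(1-\frac{N(I_\ell)}B\Bigr)\frac B{N(I_\ell)}\Biggr]\le\sqrt{\mathbb E[1-\bar N]\;\mathbb E\bigl[B^2/|\Phi_1|^2\bigr]}.$$
The first factor under the root tends to zero uniformly over policies, by Theorem 5(b) and bounded convergence.

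For the second factor, put $c=4^{-1/\alpha}$. A union bound over sets of at most $cB$ servers gives $P(|\Phi_1|\le cB)\le2^Bc^R=2^{-B}$. The second factor is thus at most $c^{-2}+B^22^{-B}$, which is bounded. ∎

## VII. Conclusion

### A. Summary

At a fixed storage fraction and with a growing number of servers, random replication is asymptotically optimal because the useless servers and the missing fragments cannot both be numerous. This is a property of the placement alone. With a bounded number of servers, it suffices to serve first replicas first.

### B. Discussion and further directions

Lemma 3 and Corollary 4 make no use of the download times. The bound (2) on $\bar N$ therefore also holds for heterogeneous or dependent servers. It also allows $\alpha$ to vary, and it tends to zero whenever $R$ and $K$ both grow. We have not tried to optimize the rate in (2), and we do not determine the best placement for finite parameters.

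## Appendix A. The exact ensemble formula

Theorem 21 of [1] is obtained by summing the identity
$$\mathbb E[N(I_\ell)]=B\Bigl(1-\bigl(1-\tfrac1B\bigr)^{R(V-\ell)}\Bigr).\tag{4}$$
This is correct if $I_\ell$ is replaced by a fixed set of size $\ell$, but it can fail for the downloaded set.

Take $B=2$, $R=1$ and $V=3$, with any work-conserving policy.

- With probability $1/4$, one server holds all three fragments, and $N(I_0)=N(I_1)=1$.
- With probability $3/4$, the servers hold one and two fragments. Then $N(I_0)=2$, and $N(I_1)$ is $1$ or $2$ with equal probability.

In both cases $N(I_2)=1$. The three means are $7/4$, $11/8$ and $1$, whereas (4) gives $7/4$, $3/2$ and $1$. Hence $\mathbb E[\bar N]=11/16$, while [1, Theorem 21] gives $17/24$.

## Appendix B. Scheduling with a fixed number of servers

**Proposition 8.** *Fix $B\ge R\ge2$. There is a nonadaptive work-conserving policy $\Psi$ such that, almost surely, $\limsup_{V\to\infty}\eta(\Theta,\Psi)\le1-B^{-R}/4$.*

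*Proof.* We make the servers cooperate to exhaust server 1. Put $\gamma=B^{-R}/2$. By (3), almost surely each pattern in $[B]^R$ equals $(\Theta_{v,1},\dots,\Theta_{v,R})$ for $(2\gamma+o(1))V$ fragments $v$. Fix such a sequence of placements.

Assign each fragment of $S_1$ to its owner. Then reassign half of the fragments with pattern $(1,2,\dots,2)$, rounded down, from server 1 to server 2. Server 1 is left with $(1/B-\gamma+o(1))V$ assigned fragments. For $b\ne1$, the fragments with pattern $(b,\dots,b)$ lie outside $S_1$, so server $b$ is assigned at most $(1/B-2\gamma+\gamma+o(1))V$ fragments. Let $\Psi$ serve the assigned fragments first at every server.

Put $L=\lfloor(1-B\gamma/2)V\rfloor$. Each server's count among the first $L$ ticks, divided by $V$, tends in probability to $1/B-\gamma/2$, which exceeds $1/B-\gamma$. With probability tending to one, all assigned fragments, and hence all of $S_1$, have then arrived by tick $L$. At most $L$ downloads have occurred by that tick, so server 1 is useless for all $\ell\ge L$. On this event,
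$$1-\bar N\ge\frac{V-L}{BV}\ge\frac\gamma2=\frac{B^{-R}}4.\qquad∎$$
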